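# Label Reversal in Distributional Networks of Networks for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Domain adaptation uses labeled source domains to classify an unlabeled target domain. The TENON-DA algorithm of Wu, He and Tong does this with one infinitely wide network per domain, a graph penalty that ties the networks together, and the placeholder label zero on every target sample. However, it is not known which classifier it returns when samples are abundant, even if all domains have the same distribution.

In this paper, we answer this question for ReLU networks on the sphere $\mathbb S^d$. What reaches the target is the image of the labeling function under the *inverse* of the kernel operator. For two-layer networks without sample graphs, and noiseless labels given by a halfspace, the target accuracy tends to **zero unless $d$ is a multiple of four**. When $d\equiv2\pmod 4$, some noiseless labelings are completely reversed at every depth. With noisy labels, the accuracy tends to $1/2$ for every $d\ge2$, every depth, and the original similarity weights. Removing the placeholder labels and the sample graphs restores Bayes consistency.

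## KEYWORDS

network of networks, domain adaptation, neural tangent kernel, consistency

## 1 INTRODUCTION

Training data often come from several domains, such as different products, cameras or years, and the domain of interest may have no labels. Wu, He and Tong [16] model this situation as a distributional network of networks (TENON). Each domain has its own predictor. A sample graph inside each domain smooths the predictions, and a domain graph smooths the parameters. Their algorithm TENON-DA labels every target sample zero, represents the networks by their neural tangent kernel (NTK), and solves one linear system.

Their analysis leaves three issues open. First, the closed-form solution does not show which function crosses an edge of the domain graph. Second, their generalization bound contains terms that are not known to vanish. Third, the usual theory of kernel regression does not apply, because a graph Laplacian does not penalize the component shared by all domains.

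We therefore ask: *given unlimited data and a common labeling rule, does TENON-DA learn that rule on the target?* One expects the zero labels to shrink the target predictor. This alone would be harmless, since classification uses only its sign. We show that the sign is lost as well (Table 1).

| Labels | $d$ odd | $d\equiv2 \pmod 4$ | $d\equiv0\pmod 4$ |
|---|---|---|---|
| Noiseless halfspace (depth 2, no sample graph) | $0$ | $0$ | explicit and positive |
| Noisy (any depth, with or without sample graphs) | $1/2$ | $1/2$ | $1/2$ |

Table 1: Limiting target accuracy of TENON-DA on $\mathbb S^d$

Our contributions are the following.

- **Limit:** We identify the limit of the rescaled target predictor away from the decision boundary, under arbitrary smooth covariate shift with full support.
- **Accuracy:** We compute the limiting accuracies in Table 1, and extend complete reversal to every depth when $d\equiv2\pmod4$.
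- **Correction:** We prove that the same coupling is Bayes consistent when only the source labels are fitted.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the limit, Section 5 derives the accuracies, and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Graph-Based Learning

The zero placeholder comes from label propagation [17], where a maximum principle keeps nonnegative labels nonnegative. Graph penalties between the parameters of labeled tasks go back to [6]. Label propagation is known to become nearly constant when labels are scarce relative to unlabeled samples [5, 9]. Our setting is different: at least half of all samples are labeled, and the failure comes from the domain graph.

### 2.2 Kernel Regression

The ReLU NTK on a sphere generates a Sobolev space [3, 7]. Interpolating noisy labels with such kernels is inconsistent in fixed dimension [4, 8, 11]. Those results bound the excess squared error from below. We obtain exact classification accuracies, including zero accuracy without any noise.

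The closest precedent for our limit is the bias formula for smoothing splines, in which the penalty operator acts on a smooth regression function [10]. Tuo and Zou [15] treat linear functionals of multivariate kernel ridge regression for targets in the kernel space. Here the labels are discontinuous, and the penalty vanishes on an infinite-dimensional space.

Several of our tools are borrowed. Bump functions at nearest-neighbor scale are used in [4, 11]. Iterating local energy estimates is the method of Nitsche and Schatz [18]. The alternating sign of higher-order fractional Laplacians is studied in [1]. Inversion of the hemispherical transform by analytic continuation follows Rubin [12].

## 3 PROBLEM DEFINITIONS

**Data.** Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, where $d\ge2$, and $dx$ is the uniform probability measure. There are $K\ge2$ domains, and domain $K$ is the target. Domain $k$ has $n$ inputs $X_k=\{x_i^k\}$ from a smooth, strictly positive density $p_k$. All samples are independent. Labels $Y\in\{\pm1\}$ have the same regression function $\eta(x)=\mathbb E[Y\mid x]$ in every domain. The vector $\mathbf y\in\mathbb R^{Kn}$ lists the source labels, followed by $n$ zeros.

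A *clean labeling* is a function $y:\mathbb S^d\to\{\pm1\}$ that is locally constant outside a smooth closed hypersurface $\Sigma$.

**Kernel.** Let $k_0(t)=1-\arccos(t)/\pi$ and $k_1(t)=tk_0(t)+\sqrt{1-t^2}/\pi$. Fix $\beta>0$. For $t=x\cdot x'$, put $t_0=t$, $\kappa_1=t+\beta^2$, and

$$t_j=k_1(t_{j-1}),\qquad \kappa_{j+1}=\kappa_j\,k_0(t_{j-1})+t_j+\beta^2 .$$

We use $\kappa=\kappa_J$ with $J\ge2$. This is the NTK of a depth-$J$ ReLU network with biases initialized at zero [7]. Let $H$ be its reproducing kernel Hilbert space and $T$ its integral operator. On spherical harmonics of degree $j$, $T$ has an eigenvalue $\mu_j>0$ [7, Theorem 1]. We write $\mathcal A=T^{-1}$, so that $\langle u,v\rangle_H=\int v\,\mathcal Au$.

**Domain graph.** The symmetric weights $d_{kl}$ lie in $[d_{\min},1]$ for a constant $d_{\min}>0$, and may depend on the inputs. This includes the maximum mean discrepancy weights of [16] with a bounded kernel. Let

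$$M_k=\sum_l d_{kl},\qquad B_{kl}=\frac{d_{kl}}{\sqrt{M_kM_l}},\qquad L=I-B,\qquad b=\sum_{l<K}B_{Kl}.$$

Then $0\preceq L\preceq 2I$, and $L_{kk}$ and $b$ are at least $d_{\min}/K$.

**Sample graphs.** Let $S=\operatorname{diag}(S_1,\dots,S_K)$ contain the symmetrically normalized sample similarity matrices. We consider three cases.

- **(G0)** There is no sample graph, so $S=I$. This is the ablated variant in [16].
- **(G1)** The similarities are $s(x_i^k,x_j^k)$ for a fixed symmetric, positive, smooth function $s$, such as a Gaussian.
- **(G2)** As in (G1), but $s$ need only be Lipschitz. This includes the choice $s(x,x')=\exp(-\sigma\|x-x'\|_1)$ of [16].

**Algorithm.** Let $\mathbf K_{kl}=\kappa(X_k,X_l)$, $\mathbf K=\operatorname{diag}(\mathbf K_{kk})$ and $\mathbf K_L=[L_{kl}\mathbf K_{kl}]$. For $\lambda>0$, TENON-DA [16, Eq. (4) and Section 5.3] computes

$$\Gamma=(\lambda+1)I-S+\mathbf K^{-1}\mathbf K_L\mathbf K^{-1},\qquad \alpha=\lambda\mathbf K^{-1}\Gamma^{-1}\mathbf y,\qquad f_k=\sum_i\alpha_i^k\kappa(\cdot,x_i^k).\tag{1}$$

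It predicts $\operatorname{sign}f_K$. By linearity, this agrees with one-hot encoding for two classes. Let $\mathrm{Acc}_n$ be its accuracy on a fresh target sample, conditional on the training data. Limits are taken as $n\to\infty$ with the model fixed.

**Problem Definition 1 (Limiting Predictor).** *Find the scale of $f_K$ and its limit after rescaling.*

**Problem Definition 2 (Consistency).** *Find the limit of $\mathrm{Acc}_n$ and decide whether it is the Bayes accuracy.*

## 4 LIMITING FRAMEWORK

### 4.1 Variational Form

Let $V_k=\operatorname{span}\{\kappa(\cdot,x):x\in X_k\}$ and $V=\prod_kV_k\subset H^K$. For tuples of functions, write $\langle u,v\rangle_X=\sum_{k,i}u_k(x_i^k)v_k(x_i^k)$, with seminorm $|\cdot|_X$. The matrix $L$ acts on the domain index.

**Lemma 3.** *The tuple $f$ in Eq. (1) is the unique minimizer over $v\in V$ of*

$$\lambda|v-\mathbf y|_X^2+\langle v,(I-S)v\rangle_X+\langle v,Lv\rangle_H .$$

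*Moreover, $|f|_X\le|\mathbf y|$ and $\langle f,Lf\rangle_H\le\lambda|\mathbf y|^2$.*

### 4.2 Convergence Analysis

Set $(\gamma,\bar\lambda)=(1,\lambda)$ under (G0), and $(\gamma,\bar\lambda)=(\lambda/(\lambda+1),\lambda+1)$ otherwise. For a clean labeling $y$, the distribution $\mathcal Ay$ is a smooth function outside $\Sigma\cup(-\Sigma)$, by Lemma 9 below.

**Theorem 4 (Limit of TENON-DA).** *Let $\eta=y$ be a clean labeling, and assume (G0) or (G1). For every compact set $\Omega$ disjoint from $\Sigma\cup(-\Sigma)$,*

$$\Big\|\frac{\bar\lambda n}{\gamma}f_K-\frac{b\,\mathcal Ay}{p_K}-\rho_n\Big\|_{L^2(\Omega)}\to0\quad\text{in probability}.$$

*Under (G0), $\rho_n=0$. Under (G1), $\rho_n$ is a random function with $\|\rho_n\|_\infty\le C_0(\lambda+1)/\lambda^2$ with probability tending to one. The constant $C_0$ does not depend on $n$, $\lambda$ or $y$.*

### 4.3 Discussion

The $n$ zero labels hold $f_K$ close to zero. Its small displacement is proportional to the force exerted by the coupling, which is the gradient of a squared $H$-norm. That force is $\mathcal Ay$.

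The operator $\mathcal A$ behaves like $(-\Delta)^{(d+1)/2}$. For odd $d$, this leading part is local and vanishes where $y$ is constant. For even $d$ it is nonlocal, and the sign of its kernel alternates with $d/2$. This explains the period four.

The main difficulty in the proof is that $L$ is singular. The missing regularization comes from the samples: $V_k$ and $V_l$ are built on different points, so their elements cannot be both close and rough. Lemma 10 makes this quantitative.

## 5 TARGET ACCURACY

### 5.1 Noiseless Labels

Fix a unit vector $e$, and write $t=e\cdot x$ and $\tau_1=\int|t|\,dx$.

**Theorem 5 (Reversal of Halfspaces).** *Let $J=2$ and $\eta=y=\operatorname{sign}t$. Then $\mu_1=\beta^2\tau_1^2/2+1/(d+1)$, and for $t\ne0$,*

$$y(x)\,\mathcal Ay(x)=\frac{2}{\beta^2\tau_1}\left(\frac{\cos(\pi d/2)}{|t|^{d+1}}-\frac{|t|}{\mu_1}\right).\tag{2}$$

*Under (G0), for every $\lambda>0$, in probability,*

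$$\mathrm{Acc}_n\to\begin{cases}0,&4\nmid d,\\[2pt] \int_{\{|t|^{d+2}<\mu_1\}}p_K\,dx,&4\mid d.\end{cases}$$

*Under (G1), $\mathrm{Acc}_n\to0$ for all sufficiently large $\lambda$ if $d\equiv2\pmod4$. If $d$ is odd and $\lambda\ge1$, then $\mathrm{Acc}_n\le C/\lambda+o_{\mathbb P}(1)$ with $C$ independent of $\lambda$.*

For example, take (G0), $\beta=1$, and uniform inputs in every domain. There is no distribution shift, and the classes are linearly separable. The limiting accuracy is $0$ on $\mathbb S^2$, $\mathbb S^3$, $\mathbb S^5$, $\mathbb S^6$ and $\mathbb S^7$. On $\mathbb S^4$ we have $\mu_1=173/640$, and the limit is $(3\mu_1^{1/6}-\mu_1^{1/2})/2\approx0.946$. The errors there are the points farthest from the decision boundary.

The next result allows any depth and any $\lambda$.

**Theorem 6 (Reversal at Every Depth).** *Let $d\equiv2\pmod4$, $J\ge2$ and $\lambda>0$, and assume (G0) or (G1). For every sufficiently large odd $m$, the clean labeling $y=\operatorname{sign}\cos(m\arccos t)$ gives $\mathrm{Acc}_n\to0$ in probability.*

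### 5.2 Noisy Labels

The signal in Theorem 4 has size $1/n$. Label noise crosses the domain graph with a much larger amplitude.

**Theorem 7 (Chance Accuracy).** *Let $\eta=ay+\eta_0$, where $a\in\mathbb R$, $y$ is a clean labeling, $\eta_0$ is Lipschitz, and $\sup|\eta|<1$. For every $d\ge2$, $J\ge2$ and $\lambda>0$, under any of (G0)–(G2),*

$$\mathrm{Acc}_n\to\tfrac12\quad\text{in probability}.$$

This covers logistic models, as well as random label flips at any fixed positive rate below $1/2$.

### 5.3 A Consistent Variant

**Proposition 8.** *Let $\eta=ay+\eta_0$ as above, now allowing $\sup|\eta|=1$. Let $f$ minimize*

$$\lambda\sum_{k<K}\sum_i\big(v_k(x_i^k)-Y_i^k\big)^2+\langle v,Lv\rangle_H$$

*over $V$. Then $\|f_K-b\eta/L_{KK}\|_2\to0$ in probability. In particular, $\operatorname{sign}f_K$ is Bayes consistent.*

No ridge term is needed.

### 5.4 Scope

Our results keep $d$ fixed. They do not conflict with the experiments of [16], which use 200 training samples per domain and at least 768 features. We have not determined how large $n$ must be before reversal is visible. The nonsmooth $\ell_1$ similarity is covered by Theorem 7, but its noiseless limit remains open.

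## 6 CONCLUSION

We determined what TENON-DA transfers when data are abundant in fixed dimension. Zero target labels and a parameter penalty together apply the inverse kernel operator to the source labels. This can reverse almost every clean label, and it reduces accuracy to chance under noise. The same coupling is consistent when only genuine labels are fitted.

## A APPENDIX

We use the scales

$$\nu=\frac{d+1}2,\qquad\delta=n^{-1/d},\qquad h=n^{-1/(d+1)},\qquad\varepsilon=\frac1{6d(d+1)}.$$

Thus $\delta^\nu=\delta^{1/2}n^{-1/2}$, $h^{-\nu}=\sqrt n$ and $\delta=hn^{-6\varepsilon}$.

The symbol $\lesssim$ hides constants independent of $n$. We write $F\prec G$ if $\mathbb P(F\le n^cG)\to1$ for every $c>0$. Such a bound is *uniform* if one event serves for all the functions involved. By Markov's inequality, $F\prec\mathbb EF$ when $F\ge0$.

### A.1 Proof of Lemma 3

Proof. The matrix $\mathbf K$ is almost surely invertible, since all $\mu_j$ are positive and the inputs are distinct. If $v\in V$ has coefficient vector $c$, then $v(X)=\mathbf Kc$ and $\langle v,Lf\rangle_H=c^\top\mathbf K_L\alpha$. Multiplying $\Gamma\mathbf K\alpha=\lambda\mathbf y$ by $(\mathbf Kc)^\top$ gives

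$$\langle((\lambda+1)I-S)f,v\rangle_X+\langle Lf,v\rangle_H=\lambda\langle\mathbf y,v\rangle_X\qquad(v\in V).\tag{3}$$

This is the first-order condition of the stated objective, which is strictly convex because $S\preceq I$. Taking $v=f$ gives both bounds. □

### A.2 Auxiliary Results

**Reduction to a problem without sample graphs.** Let $P$ be the orthogonal projection of $H^K$ onto $V$. Then $V^\perp$ consists of the tuples with $v_k=0$ on $X_k$. For labels $z$, define the linear map

$$\mathcal Fz=\arg\min_{v\in V}\ \bar\lambda|v-z|_X^2+\langle v,Lv\rangle_H .$$

If $f=\mathcal Fz$ and $w=(I-P)Lf$, then

$$\bar\lambda\langle f-z,v\rangle_X+\langle Lf-w,v\rangle_H=0\qquad\text{for all }v\in H^K.\tag{4}$$

Indeed, this is stationarity for $v\in V$, and both terms vanish for $v\in V^\perp$. By Eq. (3), the output of TENON-DA satisfies

$$f=\mathcal Fz,\qquad z=\gamma\mathbf y+\xi,\qquad\xi=(1-\gamma)Sf.\tag{5}$$

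Under (G0), $\xi=0$. Otherwise, extend $Su$ to the sphere by

$$(Su)_k(x)=\tfrac1n\langle\bar s_k(x,\cdot),u_k\rangle_{X_k},\qquad\bar s_k(x,x')=\frac{s(x,x')}{\sqrt{D_k(x)D_k(x')}},$$

where $D_k(x)=\frac1n\sum_is(x,x_i^k)$. Let $\|\cdot\|_*$ denote any fixed $C^m$ norm under (G1), or the bounded Lipschitz norm under (G2). Since $s$ is bounded below, $\|Su\|_*\lesssim|u|_X/\sqrt n$.

On the target, $z_K=\xi_K$, so $\xi_K=(1-\gamma)S_K(f_K-z_K+\xi_K)$. Let $\phi_x$ solve $\phi_x=(1-\gamma)(\bar s_K(x,\cdot)+S_K\phi_x)$. The matrix $S_K$ is symmetric with norm at most one, and hence

$$\xi_K(x)=\tfrac1n\langle\phi_x,f_K-z_K\rangle_{X_K},\qquad\|\phi_x\|_*\le\frac C\lambda,\qquad\|\xi\|_*\le\frac{C|\mathbf y|}{(\lambda+1)\sqrt n}.\tag{6}$$

Here $C$ is independent of $x$, $n$, $\lambda$ and $\mathbf y$.

**Lemma 9 (Inverse Kernel).** *We have $\mu_j\asymp(1+j)^{-d-1}$, so $H$ is the Sobolev space $H^\nu$. Up to a smoothing operator, $\mathcal A=\mathcal A_+\Pi_++\mathcal A_-\Pi_-$. Here $\Pi_\pm$ take even and odd parts, and $\mathcal A_\pm$ are classical pseudodifferential operators whose principal symbols are positive multiples of $|\zeta|^{d+1}$.*

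*Let $\chi,\chi'$ be smooth even functions with $\chi'=1$ near $\operatorname{supp}\chi$. If $u\in L^2$ and $\chi'u,v\in H$, then*

$$|\langle\chi u,v\rangle_H-(\mathcal Au,\chi v)|\lesssim\|\chi'u\|_H\|v\|_{H^{\nu-1}}+\|u\|_2\|v\|_2,\tag{7}$$

*where $(\cdot,\cdot)$ is the distributional pairing.*

Proof. Write $x\cdot x'=\cos\vartheta$, $t_j=\cos\vartheta_j$ and $\kappa_j=\Phi_j(\vartheta)$. The function $(1-k_1(\cos\vartheta))/\vartheta^2$ is smooth and positive on $[0,\pi]$, and equals $1/2$ at zero. Also $0\le k_1\le1$. So $\vartheta_1$ is smooth on $[0,\pi]$, with derivative $1$ at $0$ and $0$ at $\pi$. Its iterates $\vartheta_j$ have the same properties. Hence every $\Phi_j$ is smooth on $[0,\pi]$, and

$$\Phi_2'(0)=-(1+\beta^2)/\pi,\qquad\Phi_2'(\pi)=(1-\beta^2)/\pi.$$

For $j\ge2$, the recursion gives $\Phi_{j+1}'(0)<\Phi_j'(0)$ and $|\Phi_{j+1}'(\pi)|\le|\Phi_j'(\pi)|$. Thus $\Phi=\Phi_J$ satisfies $-\Phi'(0)>|\Phi'(\pi)|$.

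A partition of unity in $\vartheta$ gives $T=T_1+T_2R$, where $R$ is the antipodal map. The kernels of $T_1$ and $T_2$ are smooth off the diagonal. Modulo smooth terms, they expand at the diagonal in homogeneous terms of degrees $1,2,\dots$. Such kernels define classical pseudodifferential operators of order $-d-1$ [13, Chapter 7]. The principal symbols are $-c\Phi'(0)|\zeta|^{-d-1}$ and $c\Phi'(\pi)|\zeta|^{-d-1}$, with $c>0$.

On even and odd functions, $T$ therefore acts as the elliptic operators $T_1\pm T_2$. Ellipticity and $\mu_j>0$ give the eigenvalue bounds, and we take $\mathcal A_\pm$ to be parametrices.

Finally, $\mathcal A\chi u-\chi\mathcal Au=[\mathcal A,\chi]\chi'u-\chi\mathcal A(1-\chi')u$. Even cutoffs commute with $\Pi_\pm$. So the commutator maps $H^\nu$ to $H^{1-\nu}$, and the last operator is smoothing. This proves Eq. (7). □

Define the energy norm on $H^K$ by

$$\|v\|_E^2=|v|_X^2+\langle v,Lv\rangle_H+\|v-Pv\|_H^2 .$$

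It satisfies $\|Lv\|_H+\|Pv\|_E\lesssim\|v\|_E$. Index the pooled sample by $i$, and let $q_i$ be the distance from $x_i$ to its nearest neighbor in that sample.

**Lemma 10 (Regularization by Distinct Samples).** *Let $\alpha$ be the coefficient vector of $Pv$. Then $\sum_iq_i\alpha_i^2\lesssim\|v\|_E^2$. Uniformly in $v\in H^K$ and $\varphi\in V^\perp$,*

$$\|v\|_H\prec\delta^{-1/2}\|v\|_E,\qquad\|v\|_{H^{\nu-1}}\prec\delta^{1/2}\|v\|_E,\qquad\|v\|_2\prec n^{-1/2}\|v\|_E,$$

$$\|\varphi\|_{H^{\nu-1}}\prec\delta\|\varphi\|_H,\qquad\|\varphi\|_2\prec\delta^\nu\|\varphi\|_H .$$

Proof. Let $\omega_i$ be a rescaled smooth bump with $\omega_i(x_i)=1$, supported in the open ball of radius $q_i/2$ about $x_i$. These balls are disjoint. Hence $\|\sum c_i\omega_i\|_{H^m}^2\lesssim\sum c_i^2q_i^{d-2m}$ for $m=0$ and $m=d+1$. Interpolating the linear map $c\mapsto\sum c_i\omega_i$ gives $\|\sum c_i\omega_i\|_H^2\lesssim\sum c_i^2/q_i$.

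Take $c_i=q_i\alpha_i$ on $X_k$ and zero elsewhere. The reproducing property gives

$$L_{kk}\sum_{x_i\in X_k}q_i\alpha_i^2=\Big\langle(LPv)_k,\sum c_i\omega_i\Big\rangle_H\lesssim\|v\|_E\Big(\sum_{x_i\in X_k}q_i\alpha_i^2\Big)^{1/2}.$$

This proves the first claim. Next, $\mathbb P(\min q_i<r)\lesssim n^2r^d$, so $\max q_i^{-1}\prec\delta^{-2}$. Therefore

$$\|(Pv)_k\|_H^2=\sum_{x_i\in X_k}\alpha_iv_k(x_i)\prec\delta^{-1}\|v\|_E\,|v_k|_{X_k},$$

which bounds $\|v\|_H$.

The sampling inequality [2], applied in finitely many charts, states that

$$\|u\|_2\lesssim r^{d/2}|u|_{X_k}+r^\nu\|u\|_{H^\nu}$$

when $r$ is small and every point lies within distance $r$ of $X_k$. A covering argument shows that we may take $r\prec\delta$. This gives both $L^2$ bounds. The remaining bounds follow from $\|u\|_{H^{\nu-1}}\lesssim\|u\|_2^{1/\nu}\|u\|_H^{1-1/\nu}$. □

Choose an integer $N$ with $N^d\asymp n^{1-\varepsilon}$. Let $\Pi$ project onto degrees at most $N$, and let $\kappa_>$ be the part of $\kappa$ of higher degree. Lemma 9 and the addition theorem give

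$$|\kappa_>|\lesssim N^{-1},\qquad\int\kappa_>(x,x')^2dx'\lesssim N^{-d-2},\qquad nN^{-d-2}\lesssim\delta^2n^{2\varepsilon}.\tag{8}$$

For continuous $g$, define the signed measure $m_g^k(u)=\frac1n\langle g,u\rangle_{X_k}-\int gu\,p_k$.

**Lemma 11 (Quadrature).** *There are random seminorms $Q_k$ such that, uniformly in $g$ and $v$,*

$$|m_g^k(v_k)|\prec n^{-1/2}Q_k(g)\|v\|_E .$$

*For fixed $g$, $\mathbb EQ_k(g)^2\lesssim n^{-\varepsilon}\|g\|_2^2$. Uniformly in $g\in H$, $Q_k(g)\prec n^{-\varepsilon/2}\|g\|_H$. Moreover,*

$$\frac1n\sum_{x_i,x_j\in X_k}\frac{\kappa_>(x_i,x_j)^2}{q_i}\prec\delta n^{2\varepsilon}.\tag{9}$$

Proof. Put $r_g(x)=m_g^k(\kappa_>(x,\cdot))$ and

$$Q_k(g)^2=\delta\|g\|_2^2+\|\Pi m_g^k\|_2^2+n\sum_{x_i\in X_k}r_g(x_i)^2/q_i .$$

Split $v=(v-Pv)+\Pi Pv+(I-\Pi)Pv$. The first part vanishes on the sample. The third contributes $\sum_{x_i\in X_k}\alpha_ir_g(x_i)$. Cauchy–Schwarz and Lemma 10 bound the three contributions by the three terms of $Q_k$.

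Independence gives $\mathbb E\|\Pi m_g^k\|_2^2\lesssim N^d\|g\|_2^2/n$. For the last term of $Q_k$, use

$$\frac1{q_i}\le\frac1\delta+\sum_{l\ne i}\frac{\mathbf 1\{|x_i-x_l|\le\delta\}}{|x_i-x_l|}.$$

Since $d\ge2$, each summand has integral $O(1/(n\delta))$ in either variable. Consequently, if $F\ge0$ satisfies $\mathbb E[F\mid x_i,x_l]\lesssim G(x_i)+G(x_l)$ for every $l\ne i$, then $\mathbb E[F/q_i]\lesssim\delta^{-1}\int G$.

Take $F=r_g(x_i)^2$. Conditioning fixes at most two terms of the sum defining $r_g$, and the others are independent and centered. So we may take

$$G(x)=\frac{g(x)^2+\|g\|_2^2}{n^2N^2}+\frac1n\int g(x')^2\kappa_>(x,x')^2dx'.$$

By Eq. (8), the last term of $Q_k(g)^2$ has expectation $\lesssim\delta n^{2\varepsilon}\|g\|_2^2\le n^{-\varepsilon}\|g\|_2^2$. Taking instead $F=\sum_j\kappa_>(x_i,x_j)^2$ and $G=N^{-2}+nN^{-d-2}$ proves Eq. (9).

Finally, expand $g$ in an orthonormal basis $(u_j)$ of $H$. Then $Q_k(g)^2\le\|g\|_H^2\sum_jQ_k(u_j)^2$, and this sum has expectation $\lesssim n^{-\varepsilon}\operatorname{tr}T$. □

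**Lemma 12 (Global Approximation).** *Uniformly over Lipschitz $z$, we have $\|\mathcal Fz-z\|_2\prec h\|z\|_{\rm Lip}$. Suppose instead that each $z_k$ is a bounded multiple of a fixed clean labeling $y$, plus a function of bounded Lipschitz norm. Then $f=\mathcal Fz$ satisfies $\|f-z\|_2+\|w\|_2\prec h^{1/2}$.*

Proof. Let $z_h$ be the convolution of $z$ with a smooth zonal bump of radius $h$ and mass one. In the Lipschitz case,

$$\|z-z_h\|_\infty\lesssim h\|z\|_{\rm Lip},\qquad\|z_h\|_H\lesssim\sqrt n\,h\|z\|_{\rm Lip}.\tag{10}$$

For a clean labeling, $y-y_h$ and the derivatives of $y_h$ are supported within distance $h$ of $\Sigma$. Hence $\|y-y_h\|_2^2\lesssim h$, $|y-y_h|_{X_k}^2\prec nh$ and $\|y_h\|_H^2\lesssim nh$.

Put $\Lambda=|z-z_h|_X+\|z_h\|_H$. Comparing $f$ with $Pz_h$ in the definition of $\mathcal F$ gives $\|f-z_h\|_E+\|Lf\|_H\lesssim\Lambda$. Lemma 10 then gives $\|f-z_h\|_2+\|w\|_2\prec\Lambda/\sqrt n$. □

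### A.3 Proof of Theorem 4

Proof. We use Eq. (5), viewing $\mathbf y$ as the tuple $(y,\dots,y,0)$. Choose a smooth even cutoff $\chi_*$, supported away from $\Sigma\cup(-\Sigma)$ and equal to one near $\Omega$. Define

$$g_k=-\frac{\chi_*\,\mathcal A(Lz)_k}{\bar\lambda p_k},\qquad u=f-z-\frac gn .$$

By Eq. (6) and Lemma 9, every $C^m$ norm of $g$ is bounded. Lemma 12 gives $\|u\|_2+\|w\|_2\prec h^{1/2}$. For $v$ supported where $\chi_*=1$, Eq. (4) becomes

$$\bar\lambda\langle u,v\rangle_X+(\mathcal A(Lu-w),v)=-\bar\lambda\sum_km^k_{g_k}(v_k)-\tfrac1n\langle Lg,v\rangle_H.\tag{11}$$

Take cutoffs $\chi,\chi'$ as in Lemma 9, supported where $\chi_*=1$. Set

$$\mathcal E(\chi)=\|\chi u\|_E+\|\chi w\|_H,\qquad r=n^{-(1+\varepsilon)/2}+\delta^{1/2}\mathcal E(\chi').$$

We claim that $\mathcal E(\chi)\prec r$.

First let $\varphi\in V^\perp$. Then $\chi\varphi\in V^\perp$, so $(\mathcal Af,\chi\varphi)=0$ and $|(\mathcal Au,\chi\varphi)|\lesssim\|\varphi\|_2$. Eq. (7) and Lemma 10 give

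$$\|(I-P)\chi u\|_H\prec\delta^\nu+\delta\|\chi'u\|_H\prec r.\tag{12}$$

Next apply Eq. (11) to $\chi v$, for arbitrary $v\in H^K$. Lemma 11, applied to $\chi g_k$, bounds the quadrature term. The last term is $O(\|v\|_2/n)$. Now use Eq. (7) with $Lu-w$ in place of $u$, noting that $\|\chi'(Lu-w)\|_H\lesssim\mathcal E(\chi')$. Uniformly in $v$, we obtain

$$\big|\bar\lambda\langle\chi u,v\rangle_X+\langle L\chi u-\chi w,v\rangle_H\big|\prec r\|v\|_E.\tag{13}$$

Taking $v=\chi w\in V^\perp$ gives $\|\chi w\|_H\prec\|\chi u\|_E+r$. Now take $v=\chi u$. Since $\langle\chi w,\chi u\rangle_H=\langle\chi w,(I-P)\chi u\rangle_H$, Eqs. (12) and (13) give

$$\|\chi u\|_E^2\prec r\,\mathcal E(\chi)+r^2 .$$

The last two bounds imply the claim.

For any of these cutoffs, Lemmas 3 and 10 give the crude bound $\mathcal E(\chi)\lesssim\sqrt n(1+\|f\|_H)\prec n^2$. Apply the claim $6d$ times, with nested cutoffs that all equal one on $\Omega$. Since $\delta^{3d}=n^{-3}$, the innermost satisfies $\mathcal E(\chi)\prec n^{-(1+\varepsilon)/2}$. Lemma 10 yields

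$$\|f-z-g/n\|_{L^2(\Omega)}\prec n^{-1-\varepsilon/2}.$$

On the target, $z_K=\xi_K$ and $(Lz)_K=-\gamma by+(L\xi)_K$. This proves the stated limit with

$$\rho_n=\gamma^{-1}\big(\bar\lambda n\,\xi_K-\mathcal A(L\xi)_K/p_K\big).$$

Under (G0), $\rho_n=0$. Under (G1), Eqs. (4) and (6) give

$$\bar\lambda n\,\xi_K(x)=-\int(Lf-w)_K\,\mathcal A\phi_x .$$

By Lemma 12, $\|Lf-w\|_2\le2\|z\|_2+1$ with probability tending to one. The norm $\|z\|_2$ is bounded independently of $\lambda$ and $y$. By Eq. (6), both terms in $\gamma\rho_n$ are therefore at most $C/\lambda$. □

### A.4 Proof of Theorem 5

Proof. Let $Z_j(x\cdot x')$ be the reproducing kernel of the harmonics of degree $j$. Then $Z_1(t)=(d+1)t$. For $\operatorname{Re}a>-1$, expand

$$u_a:=\operatorname{sign}(t)|t|^a=\sum_{j\text{ odd}}c_j(a)Z_j(t).$$

Let $G_j=Z_j/Z_j(1)$ and $\omega=(1-t^2)^{(d-2)/2}$. Then $c_j(a)$ is a fixed multiple of $\int_0^1t^aG_j\omega\,dt$. The Gegenbauer recurrences give

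$$t\,\big(\omega(G_{j+2}-G_j)\big)'=\omega\big((j+d)G_{j+2}+(j+1)G_j\big).$$

Multiply by $t^a$ and integrate by parts. Together with a beta integral, this gives

$$c_{j+2}(a)=\frac{a-j}{a+j+d+1}\,c_j(a),\qquad c_1(a)=\frac{\Gamma(\frac{d+1}2)\,\Gamma(1+\frac a2)}{\sqrt\pi\,\Gamma(\frac{d+a+2}2)},$$

where $\Gamma(\cdot)$ is the gamma function. Hence

$$\frac{u_a}{c_1(a)}=\sum_{j\text{ odd}}\Big(\prod_{i<j,\ i\text{ odd}}\frac{a-i}{a+i+d+1}\Big)Z_j .$$

On $\operatorname{Re}a>-d-2$, the function $1/c_1$ and all the products are holomorphic. The products grow at most polynomially in $j$, locally uniformly in $a$. After pairing with a smooth function supported away from the equator, the identity therefore extends to that half-plane.

Put $\tau_j=c_j(0)$, so that $y=\sum\tau_jZ_j$. At $a=-d-1$, the product equals $\tau_1/\tau_j$, and the reflection formula gives $1/c_1(a)=\cos(\pi d/2)$. Thus, away from the equator,

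$$\sum_{j\text{ odd}}\frac{Z_j}{\tau_j}=\frac{\cos(\pi d/2)}{\tau_1}\,\frac{\operatorname{sign}t}{|t|^{d+1}}.\tag{14}$$

The odd part of $\kappa_2$ is $t+\beta^2\arcsin(t)/\pi$. Also,

$$\frac2\pi\arcsin(x\cdot x')=\int\operatorname{sign}(v\cdot x)\operatorname{sign}(v\cdot x')\,dv=\sum_j\tau_j^2Z_j(x\cdot x').$$

So $\mu_j=\beta^2\tau_j^2/2+\mathbf 1\{j=1\}/(d+1)$ for odd $j$, and

$$\mathcal Ay=\sum_{j\text{ odd}}\frac{\tau_j}{\mu_j}Z_j=\frac2{\beta^2}\sum_{j\text{ odd}}\frac{Z_j}{\tau_j}-\frac{2t}{\beta^2\tau_1\mu_1}.$$

With Eq. (14), this proves Eq. (2).

Under (G0), apply Theorem 4 on compact sets that exhaust $\{t\ne0,\ \mathcal Ay\ne0\}$. It shows that $\operatorname{sign}f_K=\operatorname{sign}\mathcal Ay$ outside a set of measure $o_{\mathbb P}(1)$. Eq. (2) then gives the limiting accuracy.

Under (G1) with $\lambda\ge1$, we have $\|\rho_n\|_\infty\le2C_0/\lambda$ with probability tending to one. If $d\equiv2\pmod4$, then $y\mathcal Ay\le-2/(\beta^2\tau_1)$, which dominates $\rho_n$ for large $\lambda$. If $d$ is odd, then $y\mathcal Ay$ is a negative multiple of $|t|$. It dominates $\rho_n$ outside a band of measure $O(1/\lambda)$. □

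### A.5 Proof of Theorem 6

Proof. Off the origin, the inverse Fourier transform of $|\zeta|^{2\nu}$ is

$$\frac{4^\nu\,\Gamma(d/2+\nu)}{\pi^{d/2}\,\Gamma(-\nu)}\,|x|^{-2d-1}.$$

The coefficient is positive when $d\equiv2\pmod4$. By Lemma 9, the off-diagonal kernel of $\mathcal A_-$ is therefore at least $c|x-x'|^{-2d-1}-C$, with $c>0$.

For odd $m$, the labeling $y$ is odd. If $x\notin\Sigma$, the function $y-y(x)$ vanishes near $x$. Applying $\mathcal A_-$ separately to this function and to the constant $y(x)$ gives

$$y(x)\mathcal Ay(x)\le C'-2c\int_{\{y(x')\ne y(x)\}}|x-x'|^{-2d-1}dx'.$$

Every such $x$ lies within $O(1/m)$ of a ball of radius $\asymp1/m$ with the opposite label. Hence $y\mathcal Ay\le C'-c'm^{d+1}$, with constants independent of $m$. The bound on $\rho_n$ is also independent of $m$. For large $m$, Theorem 4 shows that $yf_K<0$ outside a set of measure $o_{\mathbb P}(1)$. □

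### A.6 Proof of Theorem 7

Proof. For real label vectors $\mathbf y$ that vanish on the target, write

$$f_K(x)=W(x)\cdot\mathbf y,\qquad(\mathcal F\mathbf y)_K(x)=W_0(x)\cdot\mathbf y .$$

The rows $W(x),W_0(x)\in\mathbb R^{(K-1)n}$ depend only on the inputs. We say that a property holds for *most* $x$ if its exceptional set has measure $o_{\mathbb P}(1)$.

*Step 1: the sample graphs have a small effect.* In Eq. (6), split $\phi_x$ into its mollification and a remainder. Use Eq. (4) on the first part and Eq. (10) on both. This gives

$$\|\xi_K\|_\infty\lesssim\frac h{\sqrt n}\big(|f-z|_X+\|Lf\|_H\big)\lesssim\frac{h|\mathbf y|}{\sqrt n}.$$

Lemma 12 gives $\|\mathcal F\xi-\xi\|_2\prec h|\mathbf y|/\sqrt n$. Since $f=\gamma\mathcal F\mathbf y+\mathcal F\xi$, uniformly in $\mathbf y$,

$$\|(W-\gamma W_0)\cdot\mathbf y\|_2\prec\frac{h|\mathbf y|}{\sqrt n},\qquad\text{and hence}\qquad\int|W-\gamma W_0|^2\prec h^2.\tag{15}$$

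The second bound follows by summing over coordinate vectors.

*Step 2: the mean is small.* Given the inputs, $f_K(x)$ has mean $W(x)\cdot\eta(X)$. Lemma 12 gives $\|W_0\cdot\eta_0(X)\|_2\prec h$. Theorem 4 under (G0), with parameter $\bar\lambda$, shows that $W_0\cdot y(X)$ is $O_{\mathbb P}(1/n)$ in $L^2(\Omega)$. With Eq. (15),

$$|W(x)\cdot\eta(X)|\le hn^\varepsilon\quad\text{for most }x.\tag{16}$$

*Step 3: the variance is large.* We use the matrix Chernoff inequality [14]. For a sum of independent positive semidefinite $M\times M$ matrices of norm at most $M$, whose mean has eigenvalues $\asymp n$, it says that the sum has eigenvalues $\asymp n$ with probability at least $1-2Me^{-cn/M}$. So with probability tending to one,

$$|u|_{X_k}^2\asymp n\|u\|_2^2\quad\text{for all $k$ and all $u$ of degree at most }N.\tag{17}$$

Choose $N_0$ with $N_0^{d+1}\asymp n^{1-\varepsilon}$. Let $\psi_1,\dots,\psi_M$ be an orthonormal basis of spherical harmonics of degree at most $N_0$, so $M\asymp N_0^d$. For each $j$, put

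$$z^j=(\psi_j,\dots,\psi_j,0),\qquad g_k^j=-\frac{\mathcal A(Lz^j)_k}{\bar\lambda p_k},\qquad u^j=\mathcal Fz^j-z^j-\frac{g^j}n .$$

Each $g_k^j$ is a bounded scalar multiple of the deterministic function $\mathcal A\psi_j/p_k$. Moreover, $\|\mathcal Az^j\|_2\lesssim n^{1-\varepsilon}$ and $\|g^j\|_H\lesssim n^{3(1-\varepsilon)/2}$.

Pairing with $V^\perp$ and using Lemma 10 gives $\|(I-P)u^j\|_H\prec\delta^\nu\|\mathcal Az^j\|_2+\|g^j\|_H/n$. For these labels, Eq. (11) holds for all $v$. Taking $v=Pu^j$ eliminates $w$ and yields, uniformly in $j$,

$$\|u^j\|_E\prec n^{-1/2}\sum_kQ_k(g_k^j)+\delta^\nu\|\mathcal Az^j\|_2+\|g^j\|_H/n .$$

Square and sum over $j$. Lemma 10 and the expectation bound of Lemma 11 give

$$\sum_j\|u^j\|_2^2\prec Mn^{-3\varepsilon}.$$

By the addition theorem, $\sum_j(g_K^j(x)/n)^2\asymp Mn^{-2\varepsilon}$ for every $x$. Hence $\sum_j(W_0(x)\cdot\psi_j(X))^2\gtrsim Mn^{-2\varepsilon}$ for most $x$. By Eq. (17), this sum is $\lesssim n|W_0(x)|^2$. Since $M\gtrsim hn^{1-\varepsilon}$, Eq. (15) now gives

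$$|W(x)|^2\asymp|W_0(x)|^2\gtrsim hn^{-3\varepsilon}\quad\text{for most }x.\tag{18}$$

*Step 4: no single label dominates.* In each source domain, let $U$ project orthogonally onto the value vectors of functions of degree at most $N$. The addition theorem and Eq. (17) give $|Uz|_\infty\lesssim n^{-\varepsilon/2}|z|$.

Suppose that $z$ is supported on source $k$ and $Uz=0$. Let $v=\mathcal Fz$ have coefficients $\alpha$. Then

$$\|v\|_E^2\lesssim\langle z,v\rangle_X=\langle z,(I-\Pi)v\rangle_X=\sum_{x_i,x_j\in X_k}\alpha_i\kappa_>(x_i,x_j)z_j .$$

Lemma 10 gives $\|v\|_2^2\prec\frac1n\sum_iq_i^{-1}\big(\sum_j\kappa_>(x_i,x_j)z_j\big)^2$. Sum over an orthonormal basis of such $z$ and apply Eq. (9). As a map from source labels into $L^2$,

$$\|\mathcal F(I-U)\|_{\rm HS}^2\prec\delta n^{2\varepsilon}=hn^{-4\varepsilon}.\tag{19}$$

In particular, $\int|(I-U)W_0|^2\prec hn^{-4\varepsilon}$. Together with Eqs. (15) and (18), this shows that $|W(x)|_\infty\le n^{-\varepsilon/4}|W(x)|$ for most $x$.

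*Step 5: predictions at two points decorrelate.* Let $D$ be the diagonal matrix of label variances $1-\eta(x_i)^2$. They lie between a positive constant and one. By Lemmas 3 and 10, the map $\mathbf y\mapsto f_K\in L^2$ has norm $\prec n^{-1/2}$. Its rank is at most $Kn$, so

$$\iint\big(W(x)^\top DW(x')\big)^2dx\,dx'\prec n^{-1}.$$

For $d\ge2$, we have $n^{-1}/(hn^{-3\varepsilon})^2\le n^{-1/6}$. By Eq. (18), the conditional correlation of $f_K(x)$ and $f_K(x')$ tends to zero for most pairs.

Eqs. (16) and (18) show that the standardized means tend to zero. The labels are bounded and conditionally independent, so Step 4 gives Lindeberg's condition. By the bivariate central limit theorem, the two predicted signs are asymptotically independent fair coins for most pairs. Integrating over test points gives $\mathbb E\,\mathrm{Acc}_n\to1/2$ and $\mathbb E\,\mathrm{Acc}_n^2\to1/4$. □

### A.7 Proof of Proposition 8

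Proof. Remove $|v_K|_{X_K}^2$ from the energy norm. The coefficient bound in Lemma 10 uses only $\|LPv\|_H$, so it still holds, and the minimizer is unique. The other bounds on $v_k$ use sample values only on $X_k$, so they hold for every source component.

Let $\mathcal F'$ map the source labels to the source components of the minimizer. The proof of Lemma 12 shows that each component of $\mathcal F'\eta(X)$ converges to $\eta$ in $L^2$.

The conditional mean square of the noise contribution is at most $\|\mathcal F'\|_{\rm HS}^2$. The map $\mathcal F'U$ has rank $O(N^d)$ and norm $\prec n^{-1/2}$. The proof of Eq. (19) applies to $\mathcal F'(I-U)$. Hence $\|\mathcal F'\|_{\rm HS}^2\prec n^{-\varepsilon}+\delta n^{2\varepsilon}$, and $\|f_k-\eta\|_2\to0$ in probability for $k<K$.

Stationarity in the target component gives $(Lf)_K\perp V_K$. Comparison with $v=0$ gives $\|Lf\|_H\lesssim\sqrt n$. By Lemma 10, $\|(Lf)_K\|_2\prec\delta^{1/2}$. The identity

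$$L_{KK}f_K=\sum_{l<K}B_{Kl}f_l+(Lf)_K$$

now proves the convergence. Finally, the excess classification error is at most $\int|L_{KK}f_K/b-\eta|\,p_K\,dx$, which tends to zero. □
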